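\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{axiom}{Axiom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Lor}{\mathcal L}
\newcommand{\Lup}{\mathcal L^\uparrow}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}

\title{Gini without Independence:\\ A Single Mixture Axiom for Continuous Lorenz Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
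Aaberge and Wei derive the Gini ordering of Lorenz curves from two independence axioms, one for mixtures of curves and one for mixtures of their inverses. We replace both by a single weaker condition, \emph{mixture neutrality}: if two curves are indifferent, then so are their two mixtures with any common weight. Consider complete preorders on the strictly increasing Lorenz curves that are continuous in the uniform topology. We prove that the Gini ordering is the only neutral one that respects strict Lorenz dominance. More generally, if no indifference class has interior, neutrality holds exactly when the preorder is represented by a continuous function of the Gini coefficient or, up to reversal, by an index recording where the Lorenz curve crosses a fixed transversal. Adding weak dominance and reflection symmetry leaves only the Gini and Kolkata orderings. It suffices to impose neutrality on finite populations. No linearity, convexity or differentiability of the evaluation is assumed.
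\end{abstract}

Why should inequality be measured by the area under the Lorenz curve? Must an evaluator accept the linearity of expected utility theory, and accept it in two different coordinate systems, before being committed to the Gini coefficient? Which measures become available if that linearity is given up?

Two Lorenz curves can be blended by averaging the curves or by averaging their inverses. Aaberge \cite{Aaberge} proposed to characterize the Gini ordering by an independence axiom for each operation. Wei \cite{Wei25} proved a rigidity theorem for the resulting pair of integral representations, which he obtained under an extra Archimedean axiom, and later removed that axiom \cite{Wei26}. All of these arguments start by extracting two affine representations from the two independence axioms.

This paper shows that neither independence axiom is needed. We ask only that, when two societies are judged equally unequal, it does not matter which operation is used to blend them. The blend may be better or worse than the original societies. The requirement involves no third curve and no strict preference.

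Our main result, Theorem~\ref{thm:main}, classifies the continuous complete preorders that satisfy this requirement and have no indifference class with interior. Each either depends only on the Gini coefficient or is, up to reversal, a \emph{crossing ordering}. The crossing orderings include those given by bottom income shares and by the Kolkata index. Strict Lorenz dominance leaves only the Gini ordering. The theorems of \cite{Wei25,Wei26} follow as special cases.

Section~\ref{sec:examples} gives two examples and Section~\ref{sec:setup} the axioms. Section~\ref{sec:char} discusses earlier work and proves the classification. Section~\ref{sec:cor} draws its consequences. Routine proofs are deferred to the appendix.

\section{Motivating Examples}\label{sec:examples}

\subsection{Two Ways of Blending Societies}

Take the income profiles $(1,3)$ and $(2,11,11)$. Their Lorenz curves $L$ and $M$ each consist of two segments, with vertices $(\frac12,\frac14)$ and $(\frac13,\frac1{12})$. We may blend them by fixing a share of the population and averaging the income shares it holds. We may also fix a share of income and average the population shares that hold it.

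The Pietra index, $\max_u(u-L(u))$, equals $\frac14$ for both societies. With equal weights, it equals $\frac7{32}$ for the first blend and $\frac5{22}$ for the second. An evaluator who uses this index regards the societies as equally unequal, yet cares about the axis along which they are averaged. The Gini coefficient equals $\frac14$ for both societies and for both blends.

\subsection{Not Every Neutral Index Is the Gini Coefficient}

The Kolkata index $k(L)$ is the solution of $k+L(k)=1$ \cite{Ghosh,Banerjee}. It equals $0.8$ when the richest fifth hold four fifths of all income. Two curves with the same index pass through a common point, and both of their blends pass through that point too. So this index is also insensitive to the method of blending, although it violates both independence axioms. The question is how many such indices there are.

\section{Formal Set-up}\label{sec:setup}

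\subsection{Domain and Axioms}

Let $\Lor$ be the set of continuous nondecreasing convex functions on $[0,1]$ with $L(0)=0$ and $L(1)=1$. Let $\Lup$ be the subset of strictly increasing ones. Both carry the uniform topology. Write $E(u):=u$ and $G(L):=1-2\int_0^1L$. The \emph{Gini ordering} is the one represented by $-G$. For $L,M\in\Lup$ the primal and dual mixtures are
\[
L+_\lambda M:=\lambda L+(1-\lambda)M,\qquad
L\oplus_\lambda M:=\bigl(\lambda L^{-1}+(1-\lambda)M^{-1}\bigr)^{-1}.
\]
Both belong to $\Lup$, depend continuously on $(L,M)$, and lie pointwise between $\min(L,M)$ and $\max(L,M)$. Since $\int L^{-1}=1-\int L$,
\begin{equation}\label{eq:G}
G(L+_\lambda M)=G(L\oplus_\lambda M)=\lambda G(L)+(1-\lambda)G(M).
\end{equation}
We have $G(\Lup)=[0,1)$, and $G(L)=0$ only for $L=E$. The \emph{power curves} $E_g(u):=u^{(1+g)/(1-g)}$ satisfy $G(E_g)=g$ and decrease pointwise in $g\in[0,1)$.

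Let $\succsim$ be a binary relation on $\Lup$.

\begin{axiom}[Complete preorder]\label{ax:order}
$\succsim$ is complete and transitive.
\end{axiom}
\begin{axiom}[Continuity]\label{ax:cont}
The graph of $\succsim$ is closed in $\Lup\times\Lup$.
\end{axiom}
\begin{axiom}[Thin indifference]\label{ax:thin}
No indifference class has an interior point in $\Lup$.
\end{axiom}
\begin{axiom}[Mixture neutrality]\label{ax:neutral}
If $L\sim M$ and $\lambda\in(0,1)$, then $L+_\lambda M\sim L\oplus_\lambda M$.
\end{axiom}

\emph{Finite neutrality} is Axiom~\ref{ax:neutral} restricted to pairs $L,M$ that, for some $n$, are both affine on every interval $[\frac{i-1}n,\frac in]$. These are the Lorenz curves of two populations of $n$ people with positive incomes.

\emph{Weak dominance} says that $L\ge M$ pointwise implies $L\succsim M$. \emph{Strict dominance} says that $L\ge M$ and $L\ne M$ imply $L\succ M$. \emph{Primal independence} says that $L\succsim M\iff L+_\lambda N\succsim M+_\lambda N$ for all $N$ and all $\lambda\in(0,1)$. \emph{Primal betweenness} says that $L\sim M$ implies $L+_\lambda M\sim M$. The dual versions use $\oplus_\lambda$. For a preorder,
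\[
\text{both independence axioms}\ \Longrightarrow\ \text{both betweenness axioms}\ \Longrightarrow\ \text{neutrality}.
\]
Neither arrow reverses, as the indices $k$ and $|G-\frac12|$ show.

\subsection{Crossing Indices}

Let $\Delta:=\{(u,t):0<t<u<1\}$. For $z=(u,t)\in\Delta$ put
\[
e_z(L):=L(u)-t,\qquad a(z):=\frac tu,\qquad b(z):=\frac{1-u}{1-t}.
\]
On a curve through $z$, the number $a(z)$ is the relative mean income of the lower group, and $1/b(z)$ is that of the upper group. The map $(a,b)$ is a homeomorphism of $\Delta$ onto $(0,1)^2$, with inverse $u=(1-b)/(1-ab)$, $t=au$. Write $z\ll z'$ if $a(z)<a(z')$ and $b(z)<b(z')$.

\begin{definition}
A \emph{transversal} is a continuous map $\gamma:(0,1)\to\Delta$ such that $\gamma(s)\ll\gamma(s')$ for $s<s'$, and $\gamma(s)$ has no limit in $\Delta$ as $s\to0$ or as $s\to1$. Its \emph{crossing index} is
\[
\kappa_\gamma(L):=\sup\{s\in(0,1):e_{\gamma(s)}(L)\ge0\},\qquad \sup\varnothing:=0 .
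\]
The preorder represented by $\kappa_\gamma$ is a \emph{crossing ordering}.
\end{definition}

The vertical segment $u=u_0$ gives the ordering by the income share $L(u_0)$. The antidiagonal $\gamma(s)=(\frac1{1+s},\frac s{1+s})$, on which $a=b=s$, gives $\kappa_\gamma=(1-k)/k$. We call the latter ordering the \emph{Kolkata ordering}.

\section{Axiomatic Characterization of Neutral Orderings}\label{sec:char}

\subsection{Background}

The main theorem of \cite{Wei25} concerns a nontrivial preorder represented both by $\int p\,dL$ and by $\int q\,dL^{-1}$, where $p$ is nonincreasing, $q$ is nondecreasing and both are bounded. It concludes that the kernels are affine and the preorder is the Gini ordering. The strongest version known to us is \cite[Theorem~1]{Wei26}: a nontrivial continuous complete preorder with weak dominance and both independence axioms is the Gini ordering.

Betweenness is the classical weakening of independence \cite{Chew,Dekel}, and dual independence goes back to Yaari \cite{Yaari}. Our dichotomy has a counterpart for risk measures. Under suitable regularity, a distortion risk measure with convex level sets is the mean or a quantile \cite{KouPeng,WangZiegel}; see also \cite{WangWei}. There, linearity in one coordinate system and convexity in the other are both assumed. Crossing indices are the Lorenz-curve analogues of $\Lambda$-quantiles \cite{BelliniPeri}.

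Two ideas below come from Wei's papers. Comparing primal and dual first variations at smooth curves is taken from \cite{Wei25}. Using second variations of the inverse along disjointly supported bumps is taken from \cite{Wei26}. In those papers the functionals being differentiated are supplied by independence. Neutrality supplies none, so we must construct them from an indifference class that is initially only a closed set. The construction uses a product formula of Lie--Trotter type and limits of secants in the sense of Bouligand.

\subsection{Counter-examples}\label{sec:counter}

We shall characterize the Gini ordering by Axioms~\ref{ax:order}, \ref{ax:cont}, \ref{ax:neutral} and strict dominance. Each of the following relations satisfies all of these conditions except the one named.
\begin{enumerate}
\item \emph{Completeness.} The pointwise order. Only identical curves are indifferent, so neutrality holds.
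\item \emph{Continuity.} The lexicographic order of $(L(r_1),L(r_2),\dots)$, where $r_1,r_2,\dots$ enumerates the rationals in $(0,1)$. Again only identical curves are indifferent.
\item \emph{Neutrality.} The ordering by $\int_0^1uL(u)\,du$.
\item \emph{Strict dominance.} The Kolkata ordering.
\end{enumerate}
The general classification also needs Axiom~\ref{ax:thin}. Consider
\[
V(L):=\bigl(\tfrac18-G(L)\bigr)^+-\bigl(\tfrac18-L(\tfrac12)\bigr)^+ .
\]
Since $G(L)\ge\frac12-L(\frac12)$, at most one term is nonzero. Each level set is therefore a level set of $G$, a level set of $L(\frac12)$, or the set $\{G\ge\frac18,\ L(\frac12)\ge\frac18\}$. All of these are closed under both mixtures. Thus $V$ is continuous and neutral, but it belongs to neither of our two families.

\subsection{Analytical Preliminaries}

The four lemmas of this subsection are proved in the appendix. For $w\in\Delta$ let
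\[
P_w(u):=\max\{a(w)u,\ 1-(1-u)/b(w)\}
\]
be the two-segment curve with vertex $w$. Directly from the definitions,
\begin{equation}\label{eq:Pw}
\sgn e_z(P_w)=\sgn\max\{a(w)-a(z),\ b(w)-b(z)\}.
\end{equation}

\begin{lemma}\label{lem:geom}
Let $z,z'\in\Delta$. All curves below belong to $\Lup$.
\begin{enumerate}
\item If $z\ll z'$ and $e_{z'}(L)\ge0$, then $e_z(L)>0$.
\item If neither $z\ll z'$ nor $z'\ll z$, some curve passes through both points.
\item If $z\ne z'$, some curve passes strictly above one point and strictly below the other.
\item Every curve through $z$ is a limit of curves with $e_z>0$, and also of curves with $e_z<0$.
\end{enumerate}
\end{lemma}

Let $B(u):=1-\sqrt{1-u^2}$. Then $B'(0)=0$, $B'(1^-)=\infty$ and $B''\ge1$. Let $I$ be an open interval with $\bar I\subset(0,1)$, and put $J:=B(I)$. Denote by $\D_I$ the separable Fr\'echet space of smooth functions vanishing outside $I$, with uniform convergence of each derivative. The subspace $C_c^\infty(I)$ is dense in $\D_I$, so a continuous functional $\mu\in\D_I^*$ is determined by the distribution it defines on $I$. We write $\mu'(\varphi):=-\mu(\varphi')$ and take supports inside $I$. Define
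\[
\M_I:=\{B+h:\ h\in\D_I,\ (B+h)''>0\text{ on }\bar I\},\qquad
I_n:=(\tfrac1n,1-\tfrac1n),\qquad \M:=\bigcup_{n\ge3}\M_{I_n}.
\]
Each $\M_I$ is a convex open subset of $B+\D_I$, and we give it that topology.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item $\M_I\subset\Lup$, and inversion maps $\M_I$ homeomorphically onto $\{B^{-1}+k:k\in\D_J,\ (B^{-1}+k)''<0\text{ on }\bar J\}$. In particular $\M_I$ is closed under both mixtures.
\item $\M$ is uniformly dense in $\Lor$.
\item If $O\subset\Lup$ is open and $L\in O\setminus\{E\}$, then $G(O\cap\M)$ contains a neighborhood of $G(L)$.
\end{enumerate}
\end{lemma}

Being convex and dense, $\M$ contains a curve through each point of $\Delta$.

\begin{lemma}\label{lem:var}
For $L\in\M_I$ define $T_L:\D_I\to\D_J$ by $T_L\eta:=(\eta/L')\circ L^{-1}$. Then $T_L$ is an isomorphism with inverse $T_{L^{-1}}$, the map $(L,\eta)\mapsto T_L\eta$ is continuous, and $T_L(\varphi')=(\varphi\circ L^{-1})'$. For $L_s:=L+s\zeta\in\M_I$ one has, in the topology of $\D_J$,
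\begin{equation}\label{eq:var}
\frac{d}{ds}L_s^{-1}=-T_{L_s}\zeta,\qquad
\frac{d}{ds}T_{L_s}\eta=-\bigl(T_{L_s}(\eta\zeta)\bigr)'.
\end{equation}
The same holds with $(L,I)$ and $(L^{-1},J)$ exchanged.
\end{lemma}

By Debreu's theorem \cite{Debreu}, a complete preorder with closed graph on a second countable space has a continuous real-valued representation. Under Axioms~\ref{ax:order} and \ref{ax:cont}, fix such a representation $V$. Its range is an interval. Call a value $v$ in the range \emph{regular} if no curve with value $v$ is a local maximum or local minimum, strict or not, of $V$ on $\Lup$ or of $V$ on any $\M_{I_n}$.

\begin{lemma}\label{lem:regular}
All but countably many values in the range of $V$ are regular.
\end{lemma}

\subsection{Representation Theorems: A Single Indifference Class}

Throughout this subsection we assume Axioms~\ref{ax:order} and \ref{ax:cont} and finite neutrality. Fix a regular value $v$ and an interval $I=I_n$ for which
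\[
Z:=\{L\in\M_I:V(L)=v\}
\]
is nonempty. By regularity,
\begin{equation}\label{eq:both}
V-v\ \text{takes both signs in every $\M_I$-neighborhood of every point of $Z$.}
\end{equation}
Let $\mathcal Y$ be the closed linear span in $\D_J\times\D_I$ of the pairs
\[
(L^{-1}-M^{-1},\ M-L),\qquad L,M\in Z .
\]

\begin{remark}[Overview of the proof]
Undoing a primal mixture with $L\in Z$ and then performing the dual mixture moves a curve slightly without changing its value. To first order, this motion is given by a planar vector field. Suitable combinations of these fields are pure translations, and so $Z$ is invariant under a linear space of translations (Theorem~\ref{thm:inv}). Since $Z$ separates $\M_I$, it has many secant directions. These force the space of translations to have finite codimension. Two differentiations then identify $Z$ (Theorem~\ref{thm:level}).
\end{remark}

\begin{theorem}[Translation invariance]\label{thm:inv}
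Let $Q\in Z$ and $\widetilde Q\in\M_I$. If $(0,\widetilde Q-Q)\in\mathcal Y$ or $(\widetilde Q^{-1}-Q^{-1},0)\in\mathcal Y$, then $\widetilde Q\in Z$.
\end{theorem}

\begin{proof}
Let $\mathcal R:=\bar I\times\bar J$. In this proof the \emph{graph} of a curve in $\M_I$ means its graph over $\bar I$, which lies in $\mathcal R$. Identify a pair $(k,h)$ with the vector field $(k(t),h(u))$ on $\mathcal R$, and let $X$ be the field of the pair in the hypothesis. For $L\in\M_I$ put
\[
X_L(u,t):=\bigl(L^{-1}(t)-u,\ t-L(u)\bigr).
\]
The generators of $\mathcal Y$ are the differences $X_L-X_M$. Hence $X$ is a $C^2(\mathcal R)$-limit of linear combinations of fields $X_L$ with $L\in Z$.

\step{Step 1: The target path.}
For $s\in[0,1]$ define the arc
\[
\bar\beta_s(x):=(x,Q(x))+sX(x,Q(x)),\qquad x\in\bar I .
\]
It parametrizes the graph of $\widetilde Q+_sQ$ in the first case and of $\widetilde Q\oplus_sQ$ in the second. The field $X$ is constant along its own trajectories, so
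\begin{equation}\label{eq:exact}
\bar\beta_{s+\tau}=\bar\beta_s+\tau X\circ\bar\beta_s .
\end{equation}
If $(u(x),t(x))$ parametrizes the graph of $P$ and $u'>0$, then $P'=t'/u'$ and $P''=(u't''-t'u'')/u'^3$. By compactness there are therefore $r,c\in(0,1)$ with the following property. Any $P\in\M_I$ whose graph has a parametrization within $C^2$-distance $r$ of some $\bar\beta_s$ belongs to
\[
\mathcal C:=\{P\in\M_I:\ c\le P'\le1/c\ \text{ and }\ c\le P''\le1/c\ \text{ on }\bar I\}.
\]
The uniform closure of $\mathcal C$ is a compact subset of $\Lup$. Hence $V(P_1)-V(P)\to0$ as $\|P_1-P\|_\infty\to0$, uniformly over $P\in\mathcal C$ and $P_1\in\Lup$.

\step{Step 2: One move.}
We claim the following. Given $L\in Z$, $\alpha\ne0$ and $\delta>0$, there is $\tau_0>0$ such that, for all $P\in\mathcal C\cap Z$ and $0<\tau<\tau_0$, some smooth map $F:\mathcal R\to\R^2$ carries the graph of $P$ onto the graph of a curve in $Z$ and satisfies
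\begin{equation}\label{eq:move}
\|F-\mathrm{id}-\tau\alpha X_L\|_{C^2(\mathcal R)}\le\delta\tau .
\end{equation}

By \eqref{eq:both}, choose $L_0,L_1\in\M_I$ with $V(L_0)<v<V(L_1)$, so close to $L$ that the curves $L_\theta:=L_1+_\theta L_0$ satisfy
\[
|\alpha|\,\|X_{L_\theta}-X_L\|_{C^2(\mathcal R)}\le\delta/2\qquad(0\le\theta\le1).
\]
Put $\lambda:=|\alpha|\tau$, and define $M_\theta$ by
\[
M_\theta:=\frac{P-\lambda L_\theta}{1-\lambda}\quad\text{if }\alpha>0,\qquad
M_\theta^{-1}:=\frac{P^{-1}-\lambda L_\theta^{-1}}{1-\lambda}\quad\text{if }\alpha<0 .
\]
We have $P''\ge c$ on $\bar I$ and $(P^{-1})''\le-c^4$ on $\bar J$. So $M_\theta\in\M_I$ for all small $\lambda$, uniformly in $P$ and $\theta$. Moreover $\|M_\theta-P\|_\infty\le\lambda/(c(1-\lambda))$. By Step~1, after shrinking $\tau_0$ we have
\[
V(L_0)<V(M_\theta)<V(L_1)\qquad(0\le\theta\le1).
\]

Let $N^{[j]}$ denote the linear interpolant of a curve $N$ at the points $i/j$. For large $j$, the continuous function $\theta\mapsto V(L_\theta^{[j]})-V(M_\theta^{[j]})$ is negative at $0$ and positive at $1$. It therefore has a zero $\theta_j$. Apply finite neutrality to the pair $L_{\theta_j}^{[j]},M_{\theta_j}^{[j]}$, and pass to a subsequence along which $\theta_j\to\theta$. Continuity gives
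\[
V(L_\theta+_\lambda M_\theta)=V(L_\theta\oplus_\lambda M_\theta).
\]
One of these two mixtures is $P$, so both belong to $Z$.

The plane maps
\[
\mathsf A(u,t):=\bigl(u,\ t+\lambda(L_\theta(u)-t)\bigr),\qquad
\mathsf D(u,t):=\bigl(u+\lambda(L_\theta^{-1}(t)-u),\ t\bigr)
\]
carry the graph of $M_\theta$ onto the graphs of the primal and the dual mixture, respectively. Their inverses are given by the same formulas with $\lambda$ replaced by $-\lambda/(1-\lambda)$. Take $F:=\mathsf D\circ\mathsf A^{-1}$ if $\alpha>0$, and $F:=\mathsf A\circ\mathsf D^{-1}$ if $\alpha<0$. Then $F$ carries the graph of $P$ onto that of the other mixture.

Each derivative of $L_\theta$ and of $L_\theta^{-1}$ is bounded on compact subsets of $(0,1)$, uniformly in $\theta$. Taylor's formula therefore gives
\[
F=\mathrm{id}+\sgn(\alpha)\lambda X_{L_\theta}+O(\lambda^2)\quad\text{in }C^2(\mathcal R),
\]
with a constant independent of $P$ and $\theta$. This proves \eqref{eq:move} for small $\tau_0$.

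\step{Step 3: Iteration.}
For arcs $\beta,\tilde\beta$ in $\mathcal R$ with bounded $C^2$ norms and a smooth field $Y$, the chain rule gives
\begin{equation}\label{eq:chain}
\|Y\circ\beta\|_{C^2}\le C\|Y\|_{C^2},\qquad
\|Y\circ\beta-Y\circ\tilde\beta\|_{C^2}\le C\|Y\|_{C^3}\|\beta-\tilde\beta\|_{C^2}.
\end{equation}
Below, $C$ denotes constants depending only on $I$, $Q$, $X$ and $r$. Constants $C_\varepsilon$ may also depend on the choices made for $\varepsilon$, but not on $\tau$.

Given $\varepsilon>0$, choose $N_1,\dots,N_m\in Z$ and nonzero numbers $\alpha_i$ with
\[
\Bigl\|X-\sum_i\alpha_iX_{N_i}\Bigr\|_{C^2(\mathcal R)}\le\varepsilon .
\]
Let $\tau=1/\ell$ with $\ell$ a large integer. Start from $\beta_0:=\bar\beta_0$. Obtain $\beta_{j+1}$ from $\beta_j$ by applying in turn the maps of Step~2 for $(N_i,\alpha_i,\varepsilon/m)$, $i=1,\dots,m$. Put $d_j:=\|\beta_j-\bar\beta_{j\tau}\|_{C^2}$.

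Suppose that $\beta_j$ parametrizes the graph of a curve in $Z$ and that $d_j\le r/2$. Each move changes the arc by at most $C_\varepsilon\tau$ in $C^2$. For small $\tau$, all intermediate arcs thus stay within $r$ of $\bar\beta_{j\tau}$. The corresponding curves lie in $\mathcal C\cap Z$, so all $m$ moves are available. By \eqref{eq:move} and \eqref{eq:chain},
\[
\|\beta_{j+1}-\beta_j-\tau X\circ\beta_j\|_{C^2}\le C\varepsilon\tau+C_\varepsilon\tau^2 .
\]
Comparing with \eqref{eq:exact} gives $d_{j+1}\le(1+C\tau)d_j+C\varepsilon\tau+C_\varepsilon\tau^2$. Since $d_0=0$, we obtain
\[
d_{j+1}\le e^C(C\varepsilon+C_\varepsilon\tau)\qquad(j<\ell).
\]
This is below $r/2$ if we take $\varepsilon$ small and then $\tau$ small. So the induction continues up to $j=\ell$, and $d_\ell$ can be made arbitrarily small.

The arc $\beta_\ell$ parametrizes the graph of a curve in $Z$, and $\bar\beta_1$ parametrizes that of $\widetilde Q$. Hence $\widetilde Q$ is a uniform limit of curves in $Z$, and $V(\widetilde Q)=v$.
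\end{proof}

The next lemma takes the place of a tangent hyperplane to $Z$.

\begin{lemma}[Secants in every plane]\label{lem:secant}
Let $L\in Z$, and let $\Pi\subset\D_I$ be a two-dimensional subspace. There are $P_j,\widetilde P_j\in Z$ converging to $L$ such that
\[
\widetilde P_j-P_j=s_j\zeta_j,\qquad 0\ne s_j\to0,\qquad \zeta_j\in\Pi,\quad\zeta_j\to\zeta\ne0 .
\]
\end{lemma}

\begin{proof}
The unit circle of $\Pi$ is compact. So it suffices to show that every convex open neighborhood $O\subset\M_I$ of $L$ contains two distinct points of $Z$ whose difference lies in $\Pi$.

Suppose that some $O$ does not. For $P\in O$, the slice $O\cap(P+\Pi)$ is an open convex planar set containing at most one point of $Z$. Removing that point leaves the slice connected. Hence $V-v$ has one strict sign $\sigma(P)$ on the rest of the slice. If $V-v$ is nonzero at $P+\eta\in O$ with $\eta\in\Pi$, it has the same sign at $P_1+\eta$ for all $P_1$ near $P$. Thus $\sigma$ is locally constant, and so constant on $O$. This contradicts \eqref{eq:both}.
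\end{proof}

\begin{theorem}[Rigidity of a regular level]\label{thm:level}
Assume Axioms~\ref{ax:order} and \ref{ax:cont} and finite neutrality. Every regular value $v$ is of one of the following types.
\begin{enumerate}
\item \emph{Area type:} on $\Lup$, the sign of $V(L)-v$ depends only on $G(L)$.
\item \emph{Point type:} there are $z\in\Delta$ and $\sigma\in\{\pm1\}$ with $\sgn(V(L)-v)=\sigma\sgn e_z(L)$ for all $L\in\Lup$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Steps 1--4 we work on a fixed $\M_I$ with $Z\neq\varnothing$. Let $\mathcal A\subset\D_J^*\times\D_I^*$ be the annihilator of $\mathcal Y$. Thus $(\nu,\mu)\in\mathcal A$ exactly when
\[
\Theta(L):=\mu(L-B)-\nu(L^{-1}-B^{-1})
\]
is constant on $Z$. By \eqref{eq:var}, the derivative of $\Theta$ at $L$ is
\[
\Lambda_L(\nu,\mu):=\mu+\nu\circ T_L\in\D_I^* .
\]

\step{Step 1: For $L\in Z$, the linear map $\Lambda_L$ has rank at most one on $\mathcal A$.}
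Otherwise there are two elements of $\mathcal A$ and a plane $\Pi$ on which their images have no common nonzero zero. Take secants as in Lemma~\ref{lem:secant}. For either element, $(\Theta(\widetilde P_j)-\Theta(P_j))/s_j=0$. By the mean value theorem these quotients converge to $\Lambda_L(\nu,\mu)(\zeta)$. So $\zeta$ is a common zero, a contradiction.

\step{Step 2: $\dim\mathcal A\le4$.}
Fix $L\in Z$ and a function $\rho\in\D_I$ that is positive on $I$. Apply Lemma~\ref{lem:secant} to the plane spanned by $\rho(u)$ and $u\rho(u)$. The resulting $\zeta$ has at most one zero in $I$, and any such zero is simple. Let
\[
\mathcal A_0:=\{(\nu,\mu)\in\mathcal A:\ \Lambda_L(\nu,\mu)=0,\ \ \nu'(T_L(\eta\zeta))=0\ \text{ for all }\eta\in\D_I\}.
\]

Take any three-dimensional subspace of $\mathcal A$, equipped with a norm. By Step~1 it contains, for each $j$, a unit vector $(\nu_j,\mu_j)$ killed by both $\Lambda_{P_j}$ and $\Lambda_{\widetilde P_j}$. Along a subsequence these converge to a unit vector $(\nu,\mu)$, and $\Lambda_L(\nu,\mu)=0$. Subtracting the two equations for $(\nu_j,\mu_j)$ and using \eqref{eq:var} gives
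\[
0=\nu_j\Bigl(\frac{T_{\widetilde P_j}\eta-T_{P_j}\eta}{s_j}\Bigr)\longrightarrow\nu'\bigl(T_L(\eta\zeta)\bigr)
\qquad(\eta\in\D_I).
\]
So $\mathcal A_0$ meets every three-dimensional subspace of $\mathcal A$ nontrivially. Its codimension is therefore at most two.

Let $(\nu,\mu)\in\mathcal A_0$. Since $T_L(\eta\zeta)=(\zeta\circ L^{-1})\,T_L\eta$ and $T_L$ is onto, we have $(\zeta\circ L^{-1})\,\nu'=0$ on $J$. Hence $\nu'$ is a multiple of the Dirac mass at the simple zero of $\zeta\circ L^{-1}$, and $\nu'=0$ if there is no zero. Thus $\nu$ lies in a fixed space of dimension at most two, and it determines $\mu=-\nu\circ T_L$. This gives $\dim\mathcal A_0\le2$ and $\dim\mathcal A\le4$.

\step{Step 3: The exceptional points.}
Let $\mathcal W$ and $\mathcal U$ be the spaces of first and second components of elements of $\mathcal A$. Put
\[
\mathcal N:=\bigcap_{\mu\in\mathcal U}\ker\mu,\qquad
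\Sigma:=\bigcup_{\mu\in\mathcal U}\supp\mu',\qquad
\Sigma^*:=\bigcup_{\nu\in\mathcal W}\supp\nu' .
\]
The space $\mathcal N$ has codimension at most four. By the Hahn--Banach theorem, $(0,h)\in\mathcal Y$ for every $h\in\mathcal N$.

Let $L\in Z$, $h\in\mathcal N$ and $(\nu,\mu)\in\mathcal A$. By Theorem~\ref{thm:inv}, $L+sh\in Z$ for small $|s|$. Both $\Theta$ and its first term are constant along this segment. Hence so is $\nu((L+sh)^{-1}-B^{-1})$. Differentiating once and twice at $s=0$ gives
\begin{equation}\label{eq:two}
\nu(T_Lh)=0,\qquad \nu'\bigl(T_L(h^2)\bigr)=0\qquad(h\in\mathcal N,\ \nu\in\mathcal W).
\end{equation}

By the second identity and polarization, the symmetric form $q(\eta,\xi):=\nu'(T_L(\eta\xi))$ vanishes on $\mathcal N\times\mathcal N$. Suppose that $\supp\nu'$ contains nine points. Choose disjoint open intervals around their preimages under $L$. Every test function on such an interval is a product of two, so $q$ is not identically zero on the test functions there. Each interval therefore carries some $\eta_i$ with $q(\eta_i,\eta_i)\ne0$. The form $q$ is diagonal and nondegenerate on the nine-dimensional span of the $\eta_i$. Yet it vanishes on the intersection of this span with $\mathcal N$, which has dimension at least five. This is impossible. So each $\supp\nu'$ is finite, and $\Sigma^*$ is finite because $\dim\mathcal W<\infty$.

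The first identity in \eqref{eq:two} says that $\nu\circ T_L\in\mathcal U$. Now exchange the two coordinates and use the second case of Theorem~\ref{thm:inv}. The same reasoning gives $\mu\circ T_L^{-1}\in\mathcal W$ for all $\mu\in\mathcal U$. Therefore $\mathcal U=\{\nu\circ T_L:\nu\in\mathcal W\}$. By Lemma~\ref{lem:var}, $(\nu\circ T_L)'(\varphi)=\nu'(\varphi\circ L^{-1})$. It follows that
\begin{equation}\label{eq:Sigma}
L(\Sigma)=\Sigma^*\qquad\text{for every }L\in Z .
\end{equation}

\step{Step 4: The dichotomy on $\M_I$.}
Suppose that $\Sigma=\varnothing$. Then each $\mu\in\mathcal U$ is a multiple of $h\mapsto\int h$, so $\mathcal N$ contains every $h\in\D_I$ with $\int h=0$. By Theorem~\ref{thm:inv}, each level set of $G$ in $\M_I$ is contained in $Z$ or disjoint from $Z$. These level sets are convex. Hence $\sgn(V-v)$ is a function of $G$ on $\M_I$.

Suppose instead that $\Sigma\ne\varnothing$, and put $z:=(\min\Sigma,\min\Sigma^*)$. By \eqref{eq:Sigma}, every $L\in Z$ passes through $z$; in particular $z\in\Delta$. On each of the convex sets $\M_I\cap\{e_z>0\}$ and $\M_I\cap\{e_z<0\}$, the function $V-v$ has a constant strict sign. Every curve of $\M_I$ through $z$ is a limit of curves from each set, as one sees by adding small bumps. So the two signs are opposite by \eqref{eq:both}, and $V=v$ on $\M_I\cap\{e_z=0\}$. Thus $\sgn(V-v)=\sigma\sgn e_z$ on $\M_I$ for some $\sigma\in\{\pm1\}$.

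\step{Step 5: Passage to $\Lup$.}
A regular value is interior to the range of $V$. By density and convexity, it is attained on $\M_{I_n}$ for all large $n$.

Suppose the first alternative of Step~4 holds for infinitely many $n$. Then $\sgn(V-v)$ is a function of $G$ on $\M$. If this failed on $\Lup$, there would be curves $L\ne M$ with $G(L)=G(M)$ and, say, $V(L)>v\ge V(M)$; the case $V(L)<v\le V(M)$ is symmetric. By Lemma~\ref{lem:smooth}(iii), we have $V>v$ on all curves of $\M$ whose Gini coefficient is near $G(L)$. But regularity and density make $M$ a limit of curves of $\M$ with $V<v$. This contradiction shows that $v$ is of area type.

Otherwise the second alternative holds for all large $n$, with data $z_n=(u_n,t_n)$ and $\sigma_n$, where $u_n\in I_n$. Take $L\in\M_{I_n}$ with $V(L)=v$. It passes through $z_n$ and $z_{n+1}$. If $u_n\ne u_{n+1}$, add a small bump from $\D_{I_n}$ that is nonzero at $u_n$ and zero at $u_{n+1}$. The result has value $v$ but misses $z_n$, a contradiction. Hence $(z_n,\sigma_n)$ is eventually a constant $(z,\sigma)$.

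By density, $V\ge v$ on the open set $\{\sigma e_z>0\}\subset\Lup$. The inequality is strict there, because $v$ is not a local minimum value. Likewise $V<v$ on $\{\sigma e_z<0\}$. Lemma~\ref{lem:geom}(iv) gives $V=v$ on $\{e_z=0\}$. So $v$ is of point type.
\end{proof}

\subsection{Representation Theorems: The Whole Ordering}

\begin{theorem}[Rigidity of neutral Lorenz orderings]\label{thm:main}
For a binary relation $\succsim$ on $\Lup$, the following are equivalent.
\begin{enumerate}
\item $\succsim$ satisfies Axioms~\ref{ax:order}--\ref{ax:neutral}.
\item $\succsim$ satisfies Axioms~\ref{ax:order}--\ref{ax:thin} and finite neutrality.
\item $\succsim$ is represented by $f\circ G$, where $f:[0,1)\to\R$ is continuous and constant on no nondegenerate interval, or by $\kappa_\gamma$ or $-\kappa_\gamma$ for a transversal $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). In Steps 1--5 we assume (ii). By Axiom~\ref{ax:thin}, $V$ is nonconstant, so we may normalize the interior of its range to be $(0,1)$. Say that $(z,\sigma)\in\Delta\times\{\pm1\}$ \emph{pins} a value $v\in(0,1)$ if, for all $L\in\Lup$,
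\[
\sigma e_z(L)\ge0\ \Longrightarrow\ V(L)\ge v,\qquad
\sigma e_z(L)\le0\ \Longrightarrow\ V(L)\le v .
\]
All curves through $z$ then have value $v$. Every regular value of point type is pinned.

\step{Step 1: The case in which no value is pinned.}
By Theorem~\ref{thm:level}, all regular values are of area type. If $G(L)=G(M)$ and $V(L)<V(M)$, any regular value between $V(L)$ and $V(M)$ gives a contradiction. So $V=f\circ G$ with the continuous function $f(g):=V(E_g)$. Axiom~\ref{ax:thin} prevents $f$ from being constant on an interval.

\step{Step 2: Orientation and uniqueness of pins.}
From now on suppose that some value is pinned. Replacing $V$ by $1-V$ if necessary, assume that it is pinned with $\sigma=1$.

Let $(z,\sigma)$ and $(z',\sigma')$ pin distinct values $v$ and $v'$. No curve passes through both points. By Lemma~\ref{lem:geom}(ii) we may label them so that $z\ll z'$. By Lemma~\ref{lem:geom}(i), a curve through $z'$ passes above $z$, and a curve through $z$ passes below $z'$. These two facts give $\sigma(v'-v)>0$ and $\sigma'(v'-v)>0$. Hence $\sigma=\sigma'$.

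Let $\Omega\subset(0,1)$ be the set of pinned values. We have shown that each $v\in\Omega$ is pinned by some $(\gamma(v),1)$, and that $v<v'$ implies $\gamma(v)\ll\gamma(v')$. The point $\gamma(v)$ is unique. Indeed, if two points served, then $V=v$ on the set of curves passing strictly above one and strictly below the other. This set is open, and nonempty by Lemma~\ref{lem:geom}(iii), contrary to Axiom~\ref{ax:thin}.

\step{Step 3: $\Omega$ is closed in $(0,1)$ and $\gamma$ is continuous.}
Let $v_j\in\Omega$ converge to $v\in(0,1)$, and write $\gamma(v_j)=(u_j,t_j)$. Choose $L^\pm\in\M$ with $V(L^-)<v<V(L^+)$. For large $j$,
\[
L^-(u_j)<t_j<L^+(u_j).
\]
The curves $L^\pm$ agree near $0$ and near $1$, and their graphs over $(0,1)$ lie in $\Delta$. So the points $\gamma(v_j)$ stay in a compact subset of $\Delta$.

Let $z$ be any limit point. If $e_z(L)>0$, then $V(L)\ge v_j$ along a subsequence, so $V(L)\ge v$. Similarly $e_z(L)<0$ implies $V(L)\le v$. By Lemma~\ref{lem:geom}(iv), $(z,1)$ pins $v$. Thus $v\in\Omega$, and uniqueness gives $\gamma(v_j)\to\gamma(v)$.

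\step{Step 4: $\Omega$ is open.}
Let $v\in\Omega$ and $z=\gamma(v)=(u,t)$. Put
\[
O^+:=\{e_z>0\},\qquad O^-:=\{e_z<0\}.
\]
By Axiom~\ref{ax:thin}, the open set $O^+\cap\{V>v\}$ is dense in $O^+$, and $O^-\cap\{V<v\}$ is dense in $O^-$.

Take $L\in\M$ through $z$, and a small $\eta\in C_c^\infty(0,1)$ with $\int\eta=0$ and $\eta(u)>0$. Then $L\pm\eta\in O^\pm$, and both curves have Gini coefficient $G(L)$. By Lemma~\ref{lem:smooth}(iii), $G(O^-)$ contains an open interval $W\subset(0,1)$ around $G(L)$. The nonempty open set $O^+\cap G^{-1}(W)$ meets $\{V>v\}$. By the same lemma, $G(\{V>v\})$ contains an open interval $W'\subset W$. Finally, the nonempty open set $O^-\cap G^{-1}(W')$ meets $\{V<v\}$.

We have found curves $M^\pm$ with $G(M^-)=G(M^+)$ and $V(M^-)<v<V(M^+)$. No value strictly between $V(M^-)$ and $V(M^+)$ is of area type. By Theorem~\ref{thm:level}, every regular value in that interval belongs to $\Omega$. By Lemma~\ref{lem:regular} and Step~3, the whole open interval does.

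\step{Step 5: The transversal.}
By connectedness, $\Omega=(0,1)$. Suppose that $\gamma(v)\to z\in\Delta$ as $v\to1$. Then $V=1$ on the nonempty open set $\{e_z>0\}$, contrary to Axiom~\ref{ax:thin}. A limit as $v\to0$ is excluded in the same way. So $\gamma$ is a transversal.

By the definition of a pin, $e_{\gamma(s)}(L)>0$ for $s<V(L)$, and $e_{\gamma(s)}(L)<0$ for $s>V(L)$. Hence $V=\kappa_\gamma$. Undoing the possible reversal in Step~2 gives (iii).

\step{Step 6: (iii) implies (i).}
For $f\circ G$, neutrality follows from \eqref{eq:G}, and thinness from Lemma~\ref{lem:smooth}(iii). Axioms~\ref{ax:order} and \ref{ax:cont} are clear.

All four axioms are preserved by reversal, so it remains to consider $\kappa:=\kappa_\gamma$. Lemma~\ref{lem:geom}(i) and the continuity of $\gamma$ give
\begin{equation}\label{eq:kappa}
\sgn(\kappa(L)-s)=\sgn e_{\gamma(s)}(L)\qquad(0<s<1).
\end{equation}
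Hence $\kappa$ is continuous. If $\kappa(L)=\kappa(M)$, both mixtures lie between $\min(L,M)$ and $\max(L,M)$, so they have the same signs in \eqref{eq:kappa}. Thus both betweenness axioms hold, and with them neutrality.

For $0<s<1$, the class $\{\kappa=s\}$ has no interior by Lemma~\ref{lem:geom}(iv). To treat the two extreme classes, write $\gamma(s)=(u,t)$, and let $a_0,b_0$ be the values of $a,b$ at $\gamma(\frac12)$.

If $\{\kappa=1\}$ had interior, it would contain some $L\in\M$. For $s\ge\frac12$ we would have $a_0u\le t<L(u)$ and $(1-u)/(1-L(u))>b_0$. Since $L'(0)=0$ and $L'(1^-)=\infty$, this confines $\gamma(s)$ to a compact subset of $\Delta$. By monotonicity $\gamma(s)$ would converge in $\Delta$ as $s\to1$, a contradiction.

Suppose finally that $\kappa(L)=0$. For $s\le\frac12$ we have $u\ge1-b_0$ and $L(u)<t\le a_0$. Hence
\[
a(\gamma(s))\ge t>L(1-b_0)>0,\qquad b(\gamma(s))\ge1-u>1-L^{-1}(a_0)>0 .
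\]
So $\gamma(s)$ converges in $\Delta$ as $s\to0$, again a contradiction. The class $\{\kappa=0\}$ is empty.
\end{proof}

\section{The Gini and Kolkata Orderings}\label{sec:cor}

Let $(\mathcal SL)(u):=1-L^{-1}(1-u)$ be the reflection of $L$ in the antidiagonal. The preorder is \emph{reflection symmetric} if $\mathcal SL\sim L$ for all $L$.

\begin{corollary}\label{cor:main}
Let $\succsim$ be a continuous complete preorder on $\Lup$ that satisfies finite neutrality.
\begin{enumerate}
\item It satisfies strict dominance if and only if it is the Gini ordering.
\item It satisfies weak dominance and Axiom~\ref{ax:thin} if and only if it is the Gini ordering or a crossing ordering.
\item It satisfies weak dominance, Axiom~\ref{ax:thin} and reflection symmetry if and only if it is the Gini ordering or the Kolkata ordering.
\item It is nontrivial and satisfies primal independence if and only if it is represented by $\pm G$ or by $\pm L(u_0)$ for some $u_0\in(0,1)$. Among these, only $\pm G$ satisfy dual independence.
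\end{enumerate}
\end{corollary}

\begin{proof}
The ``if'' statements are immediate from Theorem~\ref{thm:main} and the definitions. We prove the converses.

(ii) Apply Theorem~\ref{thm:main}. For $f\circ G$, weak dominance along the power curves makes $f$ nonincreasing, hence strictly decreasing. The index $-\kappa_\gamma$ violates weak dominance, because $\kappa_\gamma(E)=1$ and $\kappa_\gamma$ is nonconstant.

(i) Every nonempty open set contains some $L\ne E$ together with $E+_\lambda L\succ L$ for small $\lambda$. So Axiom~\ref{ax:thin} holds and (ii) applies. A crossing ordering violates strict dominance: take $L\in\M$ through $\gamma(\frac12)$, and add a small nonnegative bump away from that point.

(iii) Consider a crossing ordering and let $z=\gamma(s)$. Then $\mathcal SP_z=P_w$, where $a(w)=b(z)$ and $b(w)=a(z)$. If $a(z)\ne b(z)$, then \eqref{eq:Pw} and \eqref{eq:kappa} give $\kappa_\gamma(P_w)>s=\kappa_\gamma(P_z)$. So symmetry forces $a=b$ along $\gamma$. Having no limit in $\Delta$ at either end, $\gamma$ traces the whole antidiagonal of $\Delta$.

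(iv) If $L^+\succ L^-$, then $L^++_\lambda P\succ L^-+_\lambda P$ for every $P$. Letting $\lambda\to0$ gives Axiom~\ref{ax:thin}, so Theorem~\ref{thm:main} applies. For $f\circ G$, primal betweenness and \eqref{eq:G} make every level set of $f$ an interval. Thus $f$ is injective, hence strictly monotone.

For $\pm\kappa_\gamma$, write $\gamma=(u,t)$ and suppose that $u(s_1)\ne u(s_2)$. Take $L_i\in\M$ through $\gamma(s_i)$, and a small bump $\eta$ with $\eta(u(s_1))=0<\eta(u(s_2))$. Then $L_1+\eta\sim L_1$ and $L_2+\eta\not\sim L_2$. By independence, $\frac12(L_1+L_2+\eta)$ is both indifferent and not indifferent to $\frac12(L_1+L_2)$. Hence $u$ is a constant $u_0$, and the ordering is that of $\pm L(u_0)$. The same argument, applied to inverses, shows that dual independence would force $t$ to be constant as well. That is impossible for a transversal.
\end{proof}

\begin{remark}[The full domain and the earlier theorems]
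Suppose that a continuous complete preorder on $\Lor$ restricts to the Gini ordering on $\Lup$. Then it is the Gini ordering on $\Lor$. Indeed, if $G(L)=G(M)$, mix both curves with $E$ and let the weight on $E$ tend to zero. If $G(L)<G(M)$, choose $G(L)<g<g'<G(M)$; the same approximation gives $L\succsim E_g\succ E_{g'}\succsim M$.

Corollary~\ref{cor:main}(iv) therefore contains \cite[Theorem~1]{Wei26}. It also contains the rigidity theorem of \cite{Wei25}. The two integral representations there imply continuity, weak dominance and both independence axioms. Once the ordering is known, the form of the kernels follows from the uniqueness statements in that paper.
\end{remark}

Our last result does not use Axiom~\ref{ax:thin}.

\begin{corollary}\label{cor:between}
A continuous complete preorder on $\Lup$ with weak dominance satisfies finite neutrality if and only if it satisfies both betweenness axioms.
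\end{corollary}

\begin{proof}
Betweenness in both forms implies neutrality. Conversely, assume finite neutrality and let $v$ be regular. If $v$ is of area type, weak dominance along the power curves makes $\sgn(V-v)$ a monotone function of $G$. If $v$ is of point type, this sign is $\pm\sgn e_z$. In either case $\{V>v\}$ and $\{V<v\}$ are closed under both mixtures. Now let $L\sim M$. If a mixture of $L$ and $M$ had a value different from $V(L)$, a regular value between the two would contradict this closure property.
\end{proof}

\section{Conclusion}

For continuous complete preorders that respect strict Lorenz dominance, the two independence axioms matter only through one of their consequences: blending two equally unequal societies gives an equally good result along either axis. That consequence alone yields the Gini ordering. If strict dominance is relaxed to weak dominance with thin indifference classes, the only further possibilities are the crossing orderings, which judge each Lorenz curve at a single point.

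Section~\ref{sec:counter} shows that none of the four conditions in our characterization of the Gini ordering can be omitted. The proof uses neutrality for small mixing weights. We do not know whether neutrality for the single weight $\lambda=\frac12$ would suffice.

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Write $z=(u,t)$ and $z'=(u',t')$.

(i) By convexity, $L(x)/x$ and $(1-L(x))/(1-x)$ are nondecreasing in $x$. If $u\ge u'$, then $L(u)/u\ge a(z')>a(z)$. If $u\le u'$, then $(1-L(u))/(1-u)\le1/b(z')<1/b(z)$. In both cases $L(u)>t$.

(ii) We may assume that $z\ne z'$, $a(z)\le a(z')$ and $b(z)\ge b(z')$. The function $(1-b)/(1-ab)$ is strictly increasing in $a$ and strictly decreasing in $b$, so $u<u'$. Consider the polygon through $(0,0)$, $z$, $z'$ and $(1,1)$. It is convex at $z$ because $a(z)\le a(z')$, and at $z'$ because $1/b(z)\le1/b(z')$. Its first slope is positive.

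(iii) We may assume that $a(z')>a(z)$ or $b(z')>b(z)$. Take $w\ll z'$ close to $z'$ and apply \eqref{eq:Pw} to $P_w$.

(iv) Mix the curve with a small weight of $P_w$, taking $w\gg z$ or $w\ll z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(i) An element of $\M_I$ has positive second derivative on $(0,1)$ and equals $B$ near $0$. So its first derivative is positive on $(0,1)$. An element of the second set has negative second derivative and equals $B^{-1}$ near $1$, so its first derivative is positive too. The claim follows from the inverse function theorem and the identity $(L^{-1})''=-(L''/L'^3)\circ L^{-1}$.

(ii) Fix $L\in\Lor$ and $\varepsilon\in(0,1)$. Let $B_\delta$ equal $B$ outside $[\delta,1-\delta]$. On that interval let it be the maximum of the tangents to $B$ at $\delta$ and $1-\delta$. Then $B_\delta\in\Lor$. Since $B'(0)=0$ and $B'(1^-)=\infty$, we have $B_\delta\to0$ locally uniformly on $[0,1)$ as $\delta\to0$. So $B_\delta\le L+\varepsilon$ for small $\delta$.

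The curve $\max(L-\varepsilon,B_\delta)$ is convex and within $\varepsilon$ of $L$. It has the form $B+h$, where $h$ is continuous, has compact support in $(0,1)$, and satisfies $h''\ge-B''$ as a distribution. Its mollifications $h_j$ converge uniformly to $h$. They satisfy $h_j''\ge-B''-o(1)$ uniformly on a fixed compact subinterval of $(0,1)$ containing their supports. Since $B''\ge1$, the curve $B+(1-\varepsilon)h_j$ lies in $\M$ for large $j$, and it is within $3\varepsilon$ of $L$.

(iii) We may assume that $O$ is convex. Mixing $L$ with small weights of power curves gives elements of $O$ whose Gini coefficients lie on both sides of $G(L)$. By (ii) there are such elements in the convex set $O\cap\M$, on which $G$ is affine.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The first assertions follow from the chain rule and the inverse function theorem. Differentiating $L_s(L_s^{-1}(t))=t$ in $s$ gives the first formula in \eqref{eq:var}. Let $\varphi$ be an antiderivative of $\eta$. Then $T_{L_s}\eta=(\varphi\circ L_s^{-1})'$ and $\partial_s(\varphi\circ L_s^{-1})=-T_{L_s}(\eta\zeta)$, which gives the second formula. All these functions are jointly smooth in $(s,t)$, so the difference quotients converge in $\D_J$. Convexity was not used, so the argument also applies to $L^{-1}$.
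\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
On a second countable space, a local extreme value of a function is its supremum or infimum over some member of a countable base. There are only countably many such numbers. Apply this to $\Lup$ and to each $\M_{I_n}$.
\end{proof}

\end{document}
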